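# The Sign of the Conjugate Parameter in Interval-Valued Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polak–Ribière–Polyak, Hestenes–Stiefel and Liu–Storey methods for interval-valued multiobjective optimization replace a negative conjugate parameter by zero. We determine what this truncation does near a solution and what it costs. At a simple critical point, the answer depends on one number $\omega\in(0,1]$, the ratio of the average curvature of the active objectives to the largest one. The three parameters are eventually negative, so the truncated methods become steepest descent, with convergence factor $1-\omega$ under exact line search. If $\omega<1$, no rule with nonnegative parameters does better locally, and we compute exactly how much worse the classical positive rules are. In contrast, alternating zero with the negative of the Fletcher–Reeves parameter gives a globally convergent method with two-step quadratic convergence. With slightly longer Wolfe steps, it reaches an exact critical point within two iterations from every nearby start.

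## 1 Introduction

When the objectives of a decision problem are known only between lower and upper bounds, one obtains an *interval-valued multiobjective optimization problem* (IVMOP). Its gradients are boxes, and its critical points can fill a region with nonempty interior.

*Nonlinear conjugate gradient methods* (NCGMs) approach this region along directions $d^k=v(x^k)+\beta_kd^{k-1}$, where $v$ is the steepest descent (SD) direction. Their convergence theory mostly requires $\beta_k\ge0$. The Fletcher–Reeves (FR), conjugate descent (CD), Dai–Yuan (DY) and modified Dai–Yuan (mDY) parameters are positive. The Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey (LS) parameters are truncated at zero. We show that at a simple boundary point of the critical region, the useful sign is the negative one.

### 1.1 Literature Survey

For one real objective, Cohen [2] proved $n$-step quadratic convergence of restarted NCGMs. Powell showed that FR can produce long sequences of short steps [15] and that PRP can fail to converge [16]. Gilbert and Nocedal [7] proved convergence of the truncated PRP method.

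The multiobjective SD direction is due to Fliege and Svaiter [5]. Vector NCGMs were introduced by Lucambio Pérez and Prudente [10], and the LS variant was studied in [8]. Global convergence of the unscaled vector FR and DY methods was settled recently in [11]. That paper traces the difficulty to the gap between the largest directional derivative and a weighted average of the directional derivatives. The same gap drives our analysis.

Chen, Tang and Yang [1] observed that imbalance between objectives shortens SD steps, and they corrected it by rescaling the objectives. For modified NCGMs, an $O(\varepsilon^{-2})$ bound is proved in [9], and a linear rate under a Polyak–Łojasiewicz inequality in [17]. Newton's method [4] converges quadratically by using Hessians. Negative momentum has been used for a different purpose, to stabilize game dynamics [6].

For IVMOPs, the SD method is due to Mondal and Ghosh [12], and the FR, CD, DY and mDY methods appear in [13]. Mondal, Ghosh, Peng and Zhao [14] introduced the truncated PRP, HS and LS methods and proved $\liminf\|v(x^k)\|=0$.

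### 1.2 Motivation and Work Done

Several rows of Table 1 in [14] share an unexplained pattern. On problem I-CH, for example, SD takes 5.87 iterations on average, and PRP, HS and LS take 5.97, 5.99 and 6.04. The four positive rules take between 10.75 and 28.01. This suggests a question: *do the truncated methods use conjugacy at all near a solution, and what is lost by the truncation?*

We answer it at simple critical points (Definition 2.2). For exact line search and $\omega<1$, the results are as follows.

| Parameter | Behaviour of $\Vert v(x^k)\Vert$ | Theorem |
|---|---|---|
| Truncated PRP, HS, LS | $\beta_k=0$ eventually; factor $1-\omega$ | 4.2 |
| FR, CD, DY | $k^{-\omega/(1-\omega)+o(1)}$ | 4.3 |
| FR, CD, DY scaled by $\eta\in(0,1)$ | factor $(1-\omega)/(1-\eta\omega)$ | 4.3 |
| Any $\beta_k\ge0$, nearby start | factor at least $1-\omega-o(1)$ | 4.4 |
| $0$ and $-\beta_k^{FR}$ alternately | two-step quadratic | 4.6 |

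We also prove R-linear convergence of the methods of [14] at every nondegenerate limit, under the line search and descent hypotheses of that paper (Theorem 4.1).

We know of no earlier exact local rate for these NCGMs with several objectives. Nor do we know of an earlier superlinear rate for a multiobjective method that uses only the recurrence above.

### 1.3 Delineation

Section 2 fixes notation and describes the local geometry. Section 3 states the algorithm, and Section 4 proves the rates. Section 5 works out an example, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean. Absolute values and inequalities between vectors are componentwise. We write $\Lambda=\{1,\dots,m\}$, and $\Delta$ for the unit simplex of $\mathbb R^m$.

### 2.1 Interval Analysis

For intervals, $[p_1,p_2]\preceq[q_1,q_2]$ means $p_1\le q_1$ and $p_2\le q_2$. Let $G_i=[\underline G_i,\overline G_i]$, $i\in\Lambda$, be interval-valued functions on $\mathbb R^n$. **Throughout, all endpoint functions have locally Lipschitz Hessians.**

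As in [14, Section 2.2], the $j$-th component of the $gH$-gradient is the interval between $\partial_j\underline G_i$ and $\partial_j\overline G_i$. Thus $\nabla_{gH}G_i$ is the box $[a_i-r_i,a_i+r_i]$, where
$$a_i=\tfrac12(\nabla\overline G_i+\nabla\underline G_i),\qquad r_i=\tfrac12|\nabla\overline G_i-\nabla\underline G_i|.$$
The upper endpoint of $\nabla_{gH}G_i(x)^\top\odot d$ is
$$g^i_x(d)=a_i(x)^\top d+r_i(x)^\top|d|.$$
It bounds the directional derivatives of both endpoint functions from above.

For $\mu\in\Delta$, let $a_\mu$, $r_\mu$ and $g^\mu_x$ be the corresponding weighted averages, and put $B_\mu=[a_\mu-r_\mu,a_\mu+r_\mu]$.

### 2.2 Interval-Valued Multiobjective Optimization Problem

We minimize $G=(G_1,\dots,G_m)^\top$ over $\mathbb R^n$. Put
$$\psi_x(d)=\max_{i\in\Lambda}g^i_x(d),\qquad v(x)=\operatorname*{argmin}_d\big(\psi_x(d)+\tfrac12\|d\|^2\big).$$
The function $\psi_x$ is written $\Psi\circ\Upsilon_x$ in [14].

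We call $x$ *critical* if $v(x)=0$, which is the condition tested by the algorithm. Otherwise we put $\hat v(x)=v(x)/\|v(x)\|$. We call $d$ a *descent direction* if $\psi_x(d)<0$. On each bounded set there is an $L$ such that
$$|\psi_x(d)-\psi_y(d)|\le L\|x-y\|\|d\|.\tag{1}$$

The following facts are standard.

**Lemma 2.1.**

(i) We have $\psi_x(v(x))=-\|v(x)\|^2$ and $\|v(x)\|=\max_{\|u\|\le1}(-\psi_x(u))$. In particular, $\|v\|$ is locally Lipschitz.

(ii) There is $\mu(x)\in\Delta$ such that $-v(x)$ is the point of least norm in $B_{\mu(x)}(x)$. Moreover, $g^i_x(v(x))=-\|v(x)\|^2$ whenever $\mu_i(x)>0$.

*Proof.* The function $\psi_x$ is the support function of the compact convex set $K=\bigcup_\mu B_\mu(x)$. The optimality condition $-v\in\partial\psi_x(v)$ says that $-v\in K$ and $\psi_x(v)=-\|v\|^2$. This gives (i) and shows that $-v$ has least norm in $K$. If $-v\in B_\mu(x)$, then $-\|v\|^2\le g_x^\mu(v)\le\psi_x(v)$, which gives (ii). ∎

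### 2.3 Simple Critical Points

Suppose that $r_i(x^*)>0$ for all $i$. Then $a_i$ and $r_i$ have Lipschitz derivatives near $x^*$. Put $h_i(u,s)=u^\top Da_i(x^*)s+|u|^\top Dr_i(x^*)s$. As $x,y\to x^*$, uniformly over unit vectors $u$,
$$g^i_y(u)-g^i_x(u)=h_i(u,y-x)+o(\|y-x\|).\tag{2}$$

**Definition 2.1.** A critical point $x^*$ with all $r_i(x^*)>0$ is *nondegenerate* if $h_i(u,u)>0$ whenever $u\ne0$ and $g^i_{x^*}(u)=\psi_{x^*}(u)=0$.

**Definition 2.2.** A point $x^*$ with all $r_i(x^*)>0$ is *simple* if there are $\lambda\in\Delta$ with support $I$ and a unit vector $\nu$ with support $J$ that satisfy the following conditions. Here
$$A(x)=\big(a_{ij}(x)+\operatorname{sign}(\nu_j)\,r_{ij}(x)\big)_{i\in I,\,j\in J}.$$

- **(S1)** $\ker A(x^*)=\mathbb R\nu_J$ and $\ker A(x^*)^\top=\mathbb R\lambda_I$.
- **(S2)** $g^i_{x^*}(\nu)<0$ for $i\notin I$, and $|a_{\lambda j}(x^*)|<r_{\lambda j}(x^*)$ for $j\notin J$.
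- **(S3)** $h_i:=h_i(\nu,\nu)>0$ for $i\in I$.

Let $h_{\min}$ and $h_{\max}$ be the extreme values of $h_i$ over $I$, and define
$$\bar h=\sum_{i\in I}\lambda_ih_i,\qquad \omega=\bar h/h_{\max}.$$

Thus $\omega<1$ unless all active objectives have the same curvature along $\nu$.

Let $Q=\{d: d_j=0\text{ for }j\notin J,\ \nu_jd_j\ge0\text{ for }j\in J\}$. Every $g^i_x$ is linear on $Q$. Conditions (S1) and (S2) give, coordinate by coordinate,
$$g^\lambda_{x^*}(d)\ge0,\quad\text{with equality exactly for }d\in Q.\tag{3}$$
Hence $\psi_{x^*}(d)\le0$ forces $d\in Q$ and $A(x^*)d_J=0$, that is, $d\in\mathbb R_+\nu$. A simple point is therefore critical and nondegenerate.

If $x,y\to x^*$ and the unit vectors $u$ and $(y-x)/\|y-x\|$ tend to $\nu$, then (2) becomes
$$g^i_y(u)-g^i_x(u)=(h_i+o(1))\|y-x\|,\qquad i\in I.\tag{4}$$
In particular, $x^*-t\nu$ is noncritical for small $t>0$.

**Lemma 2.2.** Let $x^*$ be simple.

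(i) As $x\to x^*$, we have $\mu(x)\to\lambda$, and all unit vectors $u$ with $\psi_x(u)\le0$ tend to $\nu$. For $(x,u)$ near $(x^*,\nu)$, the values $g^i_x(u)$ with $i\notin I$ are negative and smaller than those with $i\in I$.

(ii) For noncritical $x$ near $x^*$, the support of $\mu(x)$ is $I$, the vector $v(x)$ lies in $Q$, and
$$g^i_x(v(x))=-\|v(x)\|^2\quad(i\in I),\qquad g_x^{\mu(x)}(u)=-v(x)^\top u\quad(u\in Q).\tag{5}$$

(iii) The map $\hat v$ is Lipschitz on the noncritical points near $x^*$.

(iv) Every boundary point $\bar x$ of the critical set near $x^*$ is simple, and $\omega(\bar x)\to\omega(x^*)$ as $\bar x\to x^*$.

*Proof.* (i) A limit point $\mu$ of $\mu(x)$ satisfies $0\in B_\mu(x^*)$. Each term $a_{\mu j}\nu_j+r_{\mu j}|\nu_j|$ is then nonnegative, while their sum $g^\mu_{x^*}(\nu)$ is nonpositive. So $\mu$ vanishes outside $I$ and $A(x^*)^\top\mu_I=0$, which gives $\mu=\lambda$. The other claims follow from compactness and (S2).

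(ii) By (i), $\hat v(x)\to\nu$. Together with Lemma 2.1(ii), this gives the support of $\mu(x)$ and the first identity. The point of least norm in a box is found coordinatewise. Hence $v_j(x)=0$ for $j\notin J$ by (S2), and $-v_J(x)=A(x)^\top\mu_I(x)$. The remaining claims follow.

(iii) Since $A(x)\hat v_J(x)=-\|v(x)\|\mathbf 1$, we have $A(x)(\hat v(x)-\hat v(y))_J=O(\|x-y\|)$. The difference $\hat v(x)-\hat v(y)$ is orthogonal to $\hat v(x)+\hat v(y)$, which is close to $2\nu$. By (S1), $A(x)$ is uniformly bounded below on such vectors.

(iv) Take a limit point of $(\mu(x),\hat v(x))$ along noncritical $x\to\bar x$. It is close to $(\lambda,\nu)$, has the same supports, and gives left and right kernel vectors of $A(\bar x)$. Rank cannot drop under a small perturbation, so (S1) holds. Conditions (S2) and (S3), and the claim about $\omega$, follow by continuity. ∎

Condition (S3) is a convexity assumption. The other two conditions are typical in every dimension.

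**Proposition 2.1.** Let $n\ge2$, and add $\sum_j\Theta_{ij}x_j$ to both endpoints of $G_i$. For almost every $\Theta\in\mathbb R^{m\times n}$, conditions (S1) and (S2) hold at all boundary points of the critical set where every $r_i>0$, except on a set of Hausdorff dimension at most $n-2$.

*Proof.* At such a point, the sets
$$\{\lambda\in\Delta:0\in B_\lambda(x)\}\quad\text{and}\quad\{u:\|u\|_1=1,\ \psi_x(u)\le0\}$$
are nonempty. For any pair $(\lambda,u)$ from them, with supports $I$ and $J$, the argument of Lemma 2.2(i) gives
$$g^i_x(u)=0\quad(i\in I),\qquad a_{\lambda j}+\operatorname{sign}(u_j)r_{\lambda j}=0\quad(j\in J).$$
So the second set lies in one orthant, and both sets are polytopes.

Choose $\lambda$ and $u$ to be vertices. If they satisfy (S2), they satisfy (S1), since a larger kernel would let a vertex move in two opposite directions. If (S2) fails, one further equation of the displayed type holds.

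The gradients of these equations in $\Theta$ have the forms $\mathbf e_iu^\top$ and $\lambda\mathbf e_j^\top$. After one equation with $i\in I$ is dropped, the remaining $|I|+|J|$ gradients are independent. For fixed supports and signs, $(\lambda,u)$ has $|I|+|J|-2$ degrees of freedom. The exceptional tuples $(x,\lambda,u,\Theta)$ therefore lie in finitely many $C^1$ manifolds of dimension $mn+n-2$.

By Eilenberg's inequality [3, 2.10.25], almost every fibre of a Lipschitz map from such a manifold to $\mathbb R^{mn}$ has $\sigma$-finite $(n-2)$-dimensional measure. Apply this to the projection onto $\Theta$. ∎

## 3 Nonlinear Conjugate Gradient Method

**Definition 3.1.** Let $d$ be a descent direction at $x$, and let $0<\rho<\sigma<1$. A step $t>0$ is a *standard Wolfe step* [13] if
$$G_i(x+td)\preceq G_i(x)+\rho t\psi_x(d)\quad(i\in\Lambda),\qquad\psi_{x+td}(d)\ge\sigma\psi_x(d).$$
It is a *strong Wolfe step* if also $\psi_{x+td}(d)\le\sigma|\psi_x(d)|$.

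For $0\le\delta<1$, the *$\delta$-step* is the smallest $t>0$ with $\psi_{x+td}(d)=\delta|\psi_x(d)|$. The $0$-step is called *exact*.

**Remark 3.1.** Let $\delta\le\sigma$ and $\rho<(1-\delta)/2$. Then every $\delta$-step taken within a small neighbourhood of a simple point is a strong Wolfe step.

Indeed, for $i\in I$, (4) shows that the mean of $g^i_{x+td}(d)$ over the step is a convex combination of its end values with weights $\frac12+o(1)$. The mean is therefore at most $(\frac{1-\delta}2+o(1))\psi_x(d)$. The other $g^i$ are smaller by Lemma 2.2(i). Integration gives the first Wolfe condition.

Write $v^k=v(x^k)$, $\psi_k=\psi_{x^k}$ and $g^i_k=g^i_{x^k}$. The following is the algorithm of [14] with zero tolerance.

> **Algorithm 1.**
>
> **Step 1** (Initialization). Choose $x^0$, and set $k=0$.
>
> **Step 2** (Termination check). Compute $v^k$, and stop if $v^k=0$.
>
> **Step 3** (Direction). Set $d^0=v^0$, or $d^k=v^k+\beta_kd^{k-1}$ if $k\ge1$.
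>
> **Step 4** (Update). Choose $t_k>0$, set $x^{k+1}=x^k+t_kd^k$, increase $k$, and go to Step 2.

A *run* is an infinite sequence generated by Algorithm 1 in which every $d^k$ is a descent direction. It has *sufficient descent* if $\psi_k(d^k)\le-c\|v^k\|^2$ for a fixed $c\in(0,1]$.

We propose the following parameter. With $\beta_0=0$ and $\beta_k^{FR}=\|v^k\|^2/\|v^{k-1}\|^2$, put
$$\beta_k=\begin{cases}-\beta_k^{FR}&\text{if }\beta_{k-1}=0,\ \ \beta_k^{FR}<1\ \text{ and }\ \psi_k(v^k-\beta_k^{FR}d^{k-1})<0,\\0&\text{otherwise.}\end{cases}\tag{N}$$
This rule always gives a descent direction and needs no extra gradient evaluation or subproblem.

## 4 Convergence Analysis

Let $N_k=\psi_{k-1}(v^k)-\psi_k(v^k)$ and $Y_k=\psi_k(d^{k-1})-\psi_{k-1}(d^{k-1})$. The other classical parameters are
$$\beta_k^{PRP}=\frac{N_k}{\|v^{k-1}\|^2},\qquad\beta_k^{HS}=\frac{N_k}{Y_k},\qquad\beta_k^{LS}=\frac{N_k}{-\psi_{k-1}(d^{k-1})},$$
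$$\beta_k^{CD}=\frac{\|v^k\|^2}{-\psi_{k-1}(d^{k-1})},\qquad\beta_k^{DY}=\frac{\|v^k\|^2}{Y_k},\qquad\beta_k^{mDY}=\frac{\|v^k\|^2}{\psi_k(d^{k-1})-\zeta\psi_{k-1}(d^{k-1})},$$
where $\zeta>1$.

Put $s^k=x^{k+1}-x^k$ and $u^k=d^k/\|d^k\|$. For a run converging to $x^*$, put $z^k=x^*-x^k$ and $e_k=\|z^k\|$. Sections 4.1–4.3 never use the first Wolfe condition, so their statements about Wolfe steps also apply to exact steps.

### 4.1 The PRP, HS and LS Parameters

We first show that the remaining path length measures the error.

**Lemma 4.1.** Let a run converge to a nondegenerate critical point $x^*$, and put $\ell_k=\sum_{j\ge k}\|s^j\|$. Then $\ell_k$, $e_k$ and $\|v^k\|$ are comparable up to constant factors. If $x^*$ is simple, then $u^k\to\nu$, $z^k/e_k\to\nu$, and
$$\|v^k\|=(\bar h+o(1))e_k,\qquad e_k-e_{k+1}=(1+o(1))\|s^k\|.\tag{6}$$

*Proof.* Let $C$ be the convex cone $\{u:\psi_{x^*}(u)\le0\}$. Then $\operatorname{dist}(u^k,C)\to0$. On $C$ we have $-a_1(x^*)^\top u\ge r_1(x^*)^\top|u|$. So there is $\gamma>0$ with $-a_1(x^*)^\top s^k\ge\gamma\|s^k\|$ for large $k$. Summing gives $e_k\le\ell_k=O(e_k)$.

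The distance to $C$ is sublinear, so $\operatorname{dist}(z^k,C)=o(e_k)$. Choose unit vectors $\tilde u^k\in C$ with $z^k/e_k-\tilde u^k\to0$. By (2),
$$g^i_k(\tilde u^k)=g^i_{x^*}(\tilde u^k)-\big(h_i(\tilde u^k,\tilde u^k)+o(1)\big)e_k.$$
By compactness and nondegeneracy, there is $\gamma'>0$ such that $\max\{h_i(u,u),-g^i_{x^*}(u)\}\ge2\gamma'$ for all $i$ and all unit $u\in C$. Hence $\|v^k\|\ge-\psi_k(\tilde u^k)\ge\gamma'e_k$ for large $k$. Lemma 2.1(i) gives $\|v^k\|=O(e_k)$.

If $x^*$ is simple, then $C=\mathbb R_+\nu$, which gives the two limits. By (3) and (5), $\|v^k\|=g^\lambda_{x^*}(\hat v^k)-g^\lambda_k(\hat v^k)$, so (4) gives the first part of (6). The second part follows from $e_k^2-e_{k+1}^2=(z^k+z^{k+1})^\top s^k$. ∎

The next proof is a quantitative form of the idea behind Property $(*)$ of [7, 14].

**Theorem 4.1.** Consider a run with standard Wolfe steps, sufficient descent, and the PRP, HS or LS parameter, truncated or not. If it converges to a nondegenerate critical point, then $e_k$ and $\|v^k\|$ tend to zero R-linearly.

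*Proof.* Put $\chi_k=\|s^k\|/\|v^k\|$, $D_k=\|d^k\|/\|v^k\|$ and $M=L/(c(1-\sigma))$.

All three denominators at iteration $k+1$ are at least $c(1-\sigma)\|v^k\|^2$. By (1), $Y_{k+1}\le L\|s^k\|\|d^k\|$, so $1\le M\chi_kD_k$. Also $|N_{k+1}|\le L\|s^k\|\|v^{k+1}\|$. Therefore
$$D_{k+1}\le1+M\chi_kD_k\le2M\chi_kD_k.$$
We have $D_0=1$, and $D_k\ge c$ by Lemma 2.1(i). Thus $\prod_{j<k}\chi_j\ge c(2M)^{-k}$. The arithmetic–geometric mean inequality gives
$$\sum_{j<k}\chi_j\ge\frac{ck}{2M}.\tag{7}$$
Up to here, convergence was needed only to make the run bounded.

By Lemma 4.1, $\ell_{k+1}=\ell_k-\chi_k\|v^k\|\le\ell_k\exp(-\gamma\chi_k)$ for some $\gamma>0$. Now (7) finishes the proof. ∎

**Theorem 4.2.** Let a run with standard Wolfe steps converge to a simple point. Then $\beta_k^{PRP}$, $\beta_k^{HS}$ and $\beta_k^{LS}$ are negative for all large $k$. If the run uses one of their truncations, then $d^k=v^k$ for all large $k$, and
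$$\limsup_{k\to\infty}\frac{\|v^{k+1}\|}{\|v^k\|}\le1-(1-\sigma)\omega.$$
With exact steps, this ratio tends to $1-\omega$.

*Proof.* By Lemma 2.2 and (4),
$$N_k=\max_{i\in I}\big(g^i_{k-1}(v^k)-g^i_k(v^k)\big)=-(h_{\min}+o(1))\|s^{k-1}\|\|v^k\|<0.$$
The three denominators are positive, which proves the first claim. When $d^k=v^k$,
$$\psi_{k+1}(u^k)=-\|v^k\|+(h_{\max}+o(1))\|s^k\|.$$
The left side is at least $-\sigma\|v^k\|$, and it vanishes for an exact step. Both rates follow from (6). ∎

### 4.2 Positive Parameters

Suppose that $\beta_k>0$ for all $k\ge1$. We use the classical normalization by $\Pi_k=\beta_1\cdots\beta_k$:
$$p^k=\frac{d^k}{\Pi_k},\qquad w_k=\frac{\|v^k\|^2}{\Pi_k},\qquad W_k=\sum_{j\le k}w_j,\qquad b_k=-\psi_k(p^k)>0.$$
Then $p^k=p^{k-1}+w_kv^k/\|v^k\|^2$.

Each new direction lowers all active slopes by the same amount, while each step raises them in proportion to their curvatures. The next lemma records the accumulated discrepancy.

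**Lemma 4.2.** Let such a run converge to a simple point, and put $P_k=\nu^\top p^k$. For large $k$,
$$b_k=w_k-\psi_k(p^{k-1}),\qquad1-\frac{P_{k-1}}{P_k}=(1+o(1))\frac{w_k}{P_k\|v^k\|}.\tag{8}$$
If $W_k\to\infty$, then
$$P_k\|v^k\|=(1-\omega)W_k+\omega b_k+o(W_k).\tag{9}$$

*Proof.* For large $k$, the vectors $p^{k-1}$ and $v^k$ have the signs of $\nu$ on $J$, and $v^k$ vanishes outside $J$. By (5),
$$g^i_k(p^k)=g^i_k(p^{k-1})-w_k,\qquad i\in I.$$
This gives the first part of (8). The second follows from $\hat v^k\to\nu$.

Put $T_k=\|s^k\|\|p^k\|$ and $S_k=\sum_{j<k}T_j$. By (4),
$$g^i_k(p^k)=g^i_{k-1}(p^{k-1})+(h_i+o(1))T_{k-1}-w_k.$$
Since $g^i_k(p^k)<0$, summation first gives $S_k=O(W_k)$ and then
$$-g^i_k(p^k)=W_k-h_iS_k+o(W_k).$$
Taking the minimum over $I$ gives $b_k=W_k-h_{\max}S_k+o(W_k)$. Averaging with $\lambda$ therefore gives
$$-g^\lambda_k(p^k)=(1-\omega)W_k+\omega b_k+o(W_k)=O(W_k).$$

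For large $k$, the value $g^\lambda_{x^*}(p^k)$ depends only on the coordinates of $p^k$ outside $J$, and these are constant. By (4) and (6), $-g^\lambda_k(p^k)=(1+o(1))P_k\|v^k\|+O(1)$. This proves (9). ∎

**Theorem 4.3.** Let a run converge to a simple point with $\omega<1$.

(i) For FR with standard Wolfe steps, DY with strong Wolfe steps, or CD with exact steps,
$$\|v^k\|=k^{-\omega/(1-\omega)+o(1)}.$$
For FR, the lower bound holds whatever the step sizes are.

(ii) Let the steps be exact, and let $\beta_k$ be $\eta$ times the FR, CD or DY parameter, where $0<\eta<1$. Then
$$\lim_{k\to\infty}\frac{\|v^{k+1}\|}{\|v^k\|}=\frac{1-\omega}{1-\eta\omega}.$$
The same holds for mDY, with $\eta=1/\zeta$.

*Proof.* (i) For FR, $w_k$ is constant. By (8), $b_k\le w_k+\sigma b_{k-1}$, so $b_k$ is bounded.

For DY, $w_k=\psi_k(p^{k-1})+b_{k-1}$. By (8), $b_k$ is eventually a constant $b>0$. The strong Wolfe condition then gives $(1-\sigma)b\le w_k\le(1+\sigma)b$. With exact steps, CD coincides with DY.

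In each case, $W_k$ is comparable to $k$, and $b_k$ and $w_k$ are bounded. By (8) and (9),
$$\log\frac{P_k}{P_{k-1}}=\frac{1+o(1)}{1-\omega}\log\frac{W_k}{W_{k-1}}.$$
Hence $P_k=k^{1/(1-\omega)+o(1)}$, and (9) gives the rate.

For FR with arbitrary steps, $b_k>0$ still gives $P_k\|v^k\|\ge(1-\omega-o(1))W_k$. The same computation yields $P_k\le k^{1/(1-\omega)+o(1)}$, and the lower bound follows.

(ii) By (8), $b_k=w_k$ for large $k$, that is, $\psi_k(d^k)=-\|v^k\|^2$. So every listed parameter eventually equals $\eta\beta_k^{FR}$. Then $w_k=w_{k-1}/\eta$ and $w_k/W_k\to1-\eta$. Now (9) and (8) give
$$\frac{P_k\|v^k\|}{W_k}\to1-\eta\omega,\qquad\frac{P_{k-1}}{P_k}\to\frac{\eta(1-\omega)}{1-\eta\omega}.$$
Since $W_k/W_{k-1}\to1/\eta$, the claim follows. ∎

### 4.3 A Barrier for All Nonnegative Parameters

The next theorem shows that the truncated methods are locally optimal among nonnegative rules. It also shows that the hypotheses of Theorems 4.2 and 4.3 hold for a nonempty open set of starting points.

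**Theorem 4.4.** Let $x^*$ be simple, $\delta\ge0$ and $0<q<1-(1+\delta)\omega$. The following holds for every noncritical $x^0$ close enough to $x^*$.

(i) Suppose that every $\beta_k\ge0$, every $d^k$ is a descent direction, and
$$\psi_{x^k+td^k}(d^k)\le\delta|\psi_k(d^k)|\qquad(0\le t\le t_k).$$
Then Algorithm 1 never stops, and $\|v^{k+1}\|\ge q\|v^k\|$ for all $k$.

(ii) With exact steps, each of the truncated PRP, HS and LS rules, and each rule of Theorem 4.3, generates a run converging to a simple point with $\omega<1$.

*Proof.* (i) Choose $\omega'>\omega$ with $q':=1-(1+\delta)\omega'>q$, and choose $l\in I$ with $h_l=h_{\max}$. Let $\mathcal M$ be a small neighbourhood of $\lambda$ among the weights supported on $I$. Let $U$ be a closed ball of small radius $R$ about $x^*$. By (4),
$$0\le g^\mu_y(d)-g^\mu_x(d)\le\omega'\big(g^l_y(d)-g^l_x(d)\big)\tag{10}$$
whenever $\mu\in\mathcal M$, $d$ is a descent direction at $x\in U$, and $y=x+td\in U$ with $t\ge0$.

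Take $\|x^0-x^*\|$ much smaller than $R$. We prove by induction that $x^k$ is a noncritical interior point of $U$, that $d^k\in Q$, and that
$$g^\mu_k(d^k)\le g^l_k(d^k)\qquad(\mu\in\mathcal M).\tag{11}$$
For $k=0$ this follows from Lemma 2.2(ii).

Assume it up to $k$, and let $y\in U$ lie on the $k$-th step. By (11) and the step condition, $g^l_y(d^k)-g^l_k(d^k)\le(1+\delta)|g^\mu_k(d^k)|$. So (10) gives
$$g^\mu_y(d^k)\le q'g^\mu_k(d^k)<0.\tag{12}$$

Suppose that $y\in\partial U$. The vector $y-x^0$ is a nonnegative combination of $u^0,\dots,u^k$, so $(y-x^*)/R$ is close to $\nu$. Then (3) and (4) give $g^\lambda_y(u^k)>0$, contrary to (12). Hence the step stays inside $U$.

The normalized restriction of $\mu(x^{k+1})$ to $I$ lies in $\mathcal M$. By (12) and Lemma 2.2(i), $g_{k+1}^{\mu(x^{k+1})}(d^k)<0$. Thus $0\notin B_{\mu(x^{k+1})}(x^{k+1})$, and $x^{k+1}$ is noncritical.

By (10), the gap $g^l(d^k)-g^\mu(d^k)$ does not decrease along the step. The new direction $d^{k+1}$ lies in $Q$. By (5) and linearity on $Q$, passing to it multiplies the gap by $\beta_{k+1}\ge0$. This completes the induction.

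Finally, all $g^i_k(u^k)$ are negative. By (5) and (12),
$$\|v^{k+1}\|\ge(v^{k+1})^\top u^k\ge-q'g_k^{\mu(x^{k+1})}(u^k)\ge q'\min_{i\in I}\frac{\mu_i(x^{k+1})}{\mu_i(x^k)}\,(v^k)^\top u^k.$$
For small $R$, the right side is at least $q\|v^k\|$.

(ii) Apply the argument with $\delta=0$. Exact steps exist, because a search ray cannot reach $\partial U$ while $\psi$ stays negative. Sublinearity gives $\psi_k(d^k)\le-\|v^k\|^2$, so we obtain a run with sufficient descent. Since $\nu^\top s^k\ge\|s^k\|/2$, the run has finite length and converges to some $\bar x\in U$.

Suppose that $\bar x$ is noncritical, so that $\inf_k\|v^k\|>0$. For PRP, HS and LS, finite length then contradicts (7). The other rules satisfy $\beta_k\le\beta_k^{FR}$, so
$$\|d^k\|/\|v^k\|^2\le\sum_{j\le k}\|v^j\|^{-1}=O(k).$$
By (1), $\|s^k\|\ge\|v^k\|^2/(L\|d^k\|)$, which again contradicts finite length. Thus $\bar x$ is critical, and Lemma 2.2(iv) applies. ∎

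### 4.4 The Negative Parameter

**Theorem 4.5.** Suppose that the level set $\{x:G_i(x)\preceq G_i(x^0)\text{ for all }i\}$ is bounded. Then every run with rule (N) and standard Wolfe steps satisfies $\|v^k\|\to0$. If it converges to a nondegenerate critical point, it does so at least R-linearly.

*Proof.* When $\beta_k=0$, (1) gives $t_k\ge(1-\sigma)/L$, so $\overline G_1$ falls by at least $\rho(1-\sigma)\|v^k\|^2/L$. This function never increases and is bounded below on the level set. Hence $v^k\to0$ along these iterations.

Any other iteration has $\beta_{k-1}=0$ and $\|v^k\|<\|v^{k-1}\|$, so the whole sequence tends to zero. Moreover, $\chi_k\ge(1-\sigma)/L$ in at least one of any two consecutive iterations. The last step of the proof of Theorem 4.1 gives the rate. ∎

We now show that this rule breaks the barrier of Theorem 4.4.

**Theorem 4.6.** Let $x^*$ be simple and $0\le\delta<1$. Apply Algorithm 1 with rule (N) and $\delta$-steps from any $x^0$ close enough to $x^*$.

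(i) If $\delta=0$, the iterates reach a critical point or converge to one. There is a constant $C$, independent of $x^0$, such that
$$\|v^{k+2}\|\le C\|v^k\|^2$$
for every even $k$ for which $x^{k+2}$ is generated.

(ii) If $\delta>0$, the algorithm stops at a critical point after at most two iterations.

*Proof.* Let $x^0$ be noncritical, and put $\epsilon=\|v^0\|$. Below, $o(1)$ refers to $x^0\to x^*$, and all constants are independent of $x^0$. By Lemma 2.2(i), only the indices $i\in I$ matter in $\psi$.

Let $H_i$ be the derivative of $t\mapsto g^i_{x^0+tu^0}(u^0)$ at zero, so that $H_i=h_i+o(1)$. The derivatives of $a_i$ and $r_i$ are Lipschitz. Hence
$$g^i_{x+tu}(u)-g^i_x(u)=t\,(H_i+O(\epsilon))\tag{13}$$
whenever $x-x^0$, $u-u^0$ and $t$ are $O(\epsilon)$.

*First iteration.* By (5) and (13), the $\delta$-step exists and has length $\|s^0\|=(1+\delta+o(1))\epsilon/h_{\max}$. If $x^1$ is critical, we are done. Otherwise (5) gives
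$$(v^1)^\top u^0=-g_1^{\mu(x^1)}(u^0)=\epsilon-(\bar h+o(1))\|s^0\|.$$
Therefore $\theta:=\|v^1\|/\epsilon\le1-\omega/2$.

*The new direction.* Put $d=v^1-\theta^2v^0$. By Lemma 2.2(iii),
$$d=\|v^1\|\big((1-\theta)u^0+O(\epsilon)\big).$$
So $u=d/\|d\|$ equals $u^0+O(\epsilon)$. It is supported on $J$, and hence lies in $Q$. Linearity on $Q$ and (5) give the key identity
$$g^i_1(d)=-\theta^2\epsilon^2-\theta^2g^i_1(v^0)=-\theta^2\big(g^i_1(v^0)-g^i_0(v^0)\big),\qquad i\in I.$$
By (13), this means that
$$g^i_1(u)=-\tau\,(H_i+O(\epsilon)),\qquad\text{where}\quad\tau=\frac{\theta^2\epsilon\|s^0\|}{\|d\|}=O(\epsilon).$$
Thus $d$ is a descent direction, and rule (N) accepts it.

*Second iteration.* The slope of each active objective is now proportional to its own curvature, so all the slopes vanish almost simultaneously. Precisely, for $0\le t\le3\tau$,
$$g^i_{x^1+tu}(u)=H_i(t-\tau)+O(\epsilon\tau),\qquad i\in I.\tag{14}$$
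In particular, the $\delta$-step exists and $\|s^1\|\le3\tau$. If $x^2$ is noncritical, then (5) gives
$$\tfrac12\|v^2\|\le(v^2)^\top u=-g_2^{\mu(x^2)}(u).\tag{15}$$

Let $\delta>0$. By (14), $\|s^1\|-\tau=(\delta h_{\min}/h_{\max}+o(1))\tau$. Then $g^i_2(u)>0$ for all $i\in I$, and (15) is impossible. So $x^2$ is critical, which proves (ii).

Let $\delta=0$. By (14), $\|s^1\|-\tau=O(\epsilon\tau)$, so $g^i_2(u)=O(\epsilon^2)$ for all $i\in I$. Now (15) gives $\|v^2\|\le C\epsilon^2$, and we also have $\|s^0\|+\|s^1\|\le C\epsilon$.

Rule (N) sets $\beta_2=0$, so the argument repeats from $x^2$. The total displacement is $O(\epsilon)$. Hence the iterates stay in the neighbourhood where these estimates hold, and they converge to a critical point. This proves (i). ∎

**Remark 4.1.** The experiments in [14] use $\rho=0.001$ and $\sigma=0.1$. By Remark 3.1, steps with $\delta=0.1$ are then admissible near a simple point. Suppose that $\omega<10/11$ and the start is nearby and noncritical. With this same line search, no descent method with $\beta_k\ge0$ ever reaches a critical point, whereas rule (N) reaches one in two iterations.

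## 5 An Illustrative Example

We give an example that can be checked by hand; no computer experiments are reported. On $\mathbb R^2$, let
$$\overline G_1=2\|x\|^2+\tfrac23(x_1-x_2),\qquad\overline G_2=\tfrac12\|x\|^2-\tfrac13(x_1-x_2),$$
$$\underline G_i=\overline G_i-(\pi+\arctan x_1+\arctan x_2).$$
All four endpoint functions are analytic and strongly convex. Moreover, $r_i>0$ and $a_i+r_i=\nabla\overline G_i$.

The origin is simple, with $\nu=(1,1)^\top/\sqrt2$, $\lambda=(\frac13,\frac23)$, $h_1=4$ and $h_2=1$. Thus $\omega=\frac12$. For exact steps, as a noncritical start approaches the origin:

- the convergence factor of truncated PRP, HS and LS tends to $1/2$;
- the factor for $\beta_k=0.98\,\beta_k^{FR}$ tends to $50/51$;
- the exponent in the power law for FR, CD and DY tends to $-1$.

Rule (N) can be followed exactly. We have $\nabla\overline G_1-4\nabla\overline G_2=(2,-2)^\top$. By (5), $(1,-1)\,v/\|v\|^2=\frac32$ at every nearby noncritical point. Hence $v^1-\beta_1^{FR}v^0$ is exactly parallel to $\nu$.

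Both slopes along $\nu$ are positive multiples of $x_1+x_2$. The second exact step therefore lands on the line $x_1+x_2=0$, whose points near the origin are critical.

All these directions lie in the open positive quadrant, where $g^i_x(d)=\nabla\overline G_i(x)^\top d$. So the same iterates, with the same rates, arise from the vector NCGMs of [8, 10] on the two real quadratics $\overline G_1$ and $\overline G_2$.

## 6 Conclusion and Future Directions

At a simple critical point, the truncated PRP, HS and LS methods turn into steepest descent (Theorem 4.2). When the active curvatures differ, the classical positive parameters are slower (Theorem 4.3), and no nonnegative parameter is locally faster (Theorem 4.4). A negative parameter gives two-step quadratic convergence or finite termination (Theorem 4.6).

These results predict the pattern quoted from [14], although we have not checked that those runs have simple limits. Other rows of that table, such as I-MOP7, behave differently.

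Runs may also converge to corners of the critical region. At nondegenerate corners we have proved only R-linear convergence (Theorems 4.1 and 4.5). The exact rates there, and the practical performance of rule (N), remain open.
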